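# Local Secure State Estimation against Randomly Located Integrity Attacks: the Threshold One Half for Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study state estimation for a linear Gaussian network of $N$ nodes in which each sensor is compromised independently with probability $\varepsilon$. The compromised set is fixed over time, and its reports are arbitrary. We assume that the network has polynomial growth, that each node is detectable from nearby sensors, and that no unstable eigenvector is confined to a ball of radius $K\log N$, for a suitable constant $K$. Eigenvalue multiplicities are unrestricted. For every $\varepsilon<1/2$ and large $N$, we construct an estimator that is secure with probability at least $1-1/N$. It uses neighborhoods of polylogarithmic radius and $N\operatorname{polylog}N$ operations per step. If the plant coefficients have bounded precision, the mean square error at each node obeys a tail bound, over attack locations, that does not depend on $N$. The threshold $1/2$ and the order $\log N$ of the radius are optimal, and the growth assumption cannot be dropped.

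**Keywords:** secure estimation, sparse integrity attack, sparse detectability, large-scale networks, threshold theorem

## 1 Introduction

Power grids, pipelines and flexible structures consist of many subsystems that interact with their neighbors. Their sensors are numerous and exposed, so the number of compromised sensors can be expected to grow in proportion to the network. An estimator for such a system should tolerate a constant fraction of false reports. Its work per node and its error per node should also remain moderate as the network grows.

The existing theory mainly treats the worst set of $p$ compromised sensors. One line of work views estimation as error correction and identifies $2p$-sparse observability as the condition for exact recovery [2, 3]. Another runs estimators on many sensor subsets and combines them [4, 5]. It shows that bounded error is possible exactly under $2p$-sparse detectability [4]. The reconstruction problem is NP-hard in general [6]. See [7] for a recent survey.

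Li and Mo [1] reach the $2p$ limit efficiently when every unstable eigenvalue has geometric multiplicity one. Each unstable coordinate is then seen by a fixed set of sensors, and their estimator takes a median over that set. Three difficulties remain for large networks:

- Multiplicities may grow with the network.
- The error bounds depend on matrices whose size grows with the network.
- The $2p$ limit can be very small. On a square grid, $\sqrt N/2$ well-placed attacks can defeat every estimator (Section 4).

Randomly located corruption has been studied for static random measurement matrices [8] and for Kalman filtering with corrupted time steps [9]. The spatial containment of attacks has been studied for static power system estimation [10]. In coding theory, counting connected clusters of errors shows that sparse codes of large distance tolerate a small constant density of random errors [11, 12]. To our knowledge, no earlier result gives a sharp threshold, or a size-independent error, for a general class of unstable networks with permanently compromised sensors.

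This paper does so for locally detectable networks of polynomial growth. Only the locations of the attack are random. The attacker may know the estimator and all past and future noise. The results are as follows.

- If no unstable eigenvector is confined to a ball of radius $K\log N$, then every attack density below $1/2$ is tolerated with high probability. In particular, a *polylogarithmic* sparse detectability index protects against almost every set of $(1/2-\delta)N$ sensors, for any fixed $\delta>0$.
- The estimator is local. Its design and each of its steps take $N\operatorname{polylog}N$ arithmetic operations.
- For coefficients of bounded precision, the error at a node has a tail bound independent of $N$.
- Density $1/2$ cannot be tolerated, and the radius must in general be of order $\log N$. Without the growth assumption, the tolerable density can be arbitrarily small even when the sparse detectability index is linear in $N$.

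The main step replaces the voting sets of [1] by a family of local sets, called *juries*. We show that there are only $e^{o(u)}$ juries of size $u$, whatever the multiplicities. Hence any honest majority in the population is likely to be a majority in all juries at once.

Several ingredients are borrowed. Bounding multiplicities by boundary data is a standard idea in spectral theory [13]. Describing a cut by its few crossings of a spanning structure is in the spirit of [14]. We also use ball growing [15], min–max fusion of subset estimates [4, 16], and Lepski's method of scale selection [17]. Our constants are large, and the results should be read as asymptotic.

*Organization:* Section 2 gives the model and a filtering lemma. Section 3 contains the main results. Section 4 treats grids, and Section 5 concludes. The longer proofs are in the appendices.

*Notations:* $B(j,r)$ is the set of nodes within graph distance $r$ of node $j$. When a center $o$ is fixed, $B_r=B(o,r)$. An eigenvalue $\lambda$, or an eigenvector for it, is *unstable* if $|\lambda|\ge1$. The forward time shift is $\sigma$. For a random signal $e$, put $\|e\|_*=\sup_k(\mathbb E\|e(k)\|^4)^{1/4}$. We write $t_+=\max(t,0)$.

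## 2 Problem Formulation and Preliminary Results

### 2.1 Secure estimation in a network

Consider an undirected graph with $N$ nodes and the system

$$x_j(k+1)=\sum_{i\in B(j,1)}A_{ji}x_i(k)+w_j(k),\tag{1}$$

$$y_j(k)=C_jx_j(k)+v_j(k)+a_j(k).\tag{2}$$

The real vectors $x_j$ and $y_j$ have dimension at most $\nu$. Each of $x_j(0)$, $w_j(k)$ and $v_j(k)$ is zero-mean Gaussian with covariance at most the identity. These vectors may be correlated.

Write $A=(A_{ji})$. The plant has *precision* $h\in\mathbb N$ if all entries of $A$ and of the $C_j$ lie in $h^{-1}\mathbb Z\cap[-h,h]$. It is *$p$-sparse detectable* if it remains detectable after the sensors of any $p$ nodes are removed.

**Assumption 1 (Polynomial growth).** There are positive integers $b,d$ such that $|B(j,r)|\le br^d$ for all $j$ and all $r\ge1$.

Each node has a time-invariant status $s_j$. It is $+1$ if the sensor is honest, $-1$ if the sensor is compromised, and $0$ if there is no report. The estimator knows the plant and the values $|s_j|$. An *attack* is any random sequence $a$ with $a_j\equiv0$ at honest nodes.

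**Definition 1 (Random attack locations).** The statuses have *exponent* $\beta>0$ if they are mutually independent, are independent of the noise and initial state, and satisfy

$$\mathbb P\Big(\sum_{j\in J}s_j\le0\Big)\le e^{-\beta|J|}\qquad\text{for every node set }J.\tag{3}$$

The basic case is an attack of *density* $\varepsilon$, in which every node reports and is compromised with probability $\varepsilon$. For $0<\varepsilon<1/2$, Chernoff's bound gives $\beta=-\frac12\ln(4\varepsilon(1-\varepsilon))$.

More generally, if $\mathbb Es_j\ge\eta>0$ for all $j$, Hoeffding's inequality gives $\beta=\eta^2/2$. Sensors may therefore occupy an arbitrarily small random fraction of the nodes.

**Definition 2 (Secure estimator).** For a causal estimator and a fixed status vector $s$, let

$$\mathcal E_j(s)=\sup_a\ \sup_{k\ge0}\ \mathbb E\|\hat x_j(k)-x_j(k)\|^2 .$$

The estimator is *secure for $s$* if $\mathcal E_j(s)<\infty$ for every $j$.

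### 2.2 Preliminary results

We need to express that a set of sensors determines a node using only nearby equations. Fix a node $o$ and a range $\ell\ge1$. Let $M$ be the $\mathbb C[z]$-module generated by symbols for the entries of $x_i$, $i\in B_{\ell+1}$, subject to

$$zx_j=\sum_iA_{ji}x_i,\qquad j\in B_\ell .\tag{4}$$

No equation is imposed on the outermost layer, so the rest of the network acts as an unknown input. For $H\subseteq B_\ell$, let $\langle H\rangle$ be the submodule generated by the entries of $C_ix_i$, $i\in H$. A vector is said to belong to a submodule when all its entries do.

A subscript $\lambda$ denotes localization at $z=\lambda$. Thus $\langle H\rangle_\lambda$ allows as coefficients all rational functions without a pole at $\lambda$. These functions form a local principal ideal domain. An element becomes zero under localization exactly when it is annihilated by a polynomial that is nonzero at $\lambda$.

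**Definition 3 (Local detection).** The set $H$ *detects $o$ at range $\ell$* if $x_o\in\langle H\rangle_\lambda$ for every $|\lambda|\ge1$.

The quotient $M/\langle H\rangle$ is presented by a matrix $P_H(z)$, whose rows express (4) and $C_ix_i=0$ for $i\in H$. Its entries have degree at most one. Let $\Delta_H$ be a nonzero minor of $P_H$ of largest order. By the Smith normal form,

$$\Delta_H\text{ annihilates the torsion of }M/\langle H\rangle,\qquad \deg\Delta_H\le\nu|B_{\ell+1}|.\tag{5}$$

An estimate has *delay* $\tau$ if its value for time $k$ is computed from inputs up to time $k+\tau$.

**Lemma 1.** Let Assumption 1 hold, and let $H$ detect $o$ at range $\ell\ge2$. There are a linear filter and a constant $\Gamma$ such that, for any input signals $\tilde y_i$, $i\in H$, the output satisfies

$$\|\hat x_o-x_o\|_*\le\Gamma\Big(1+\max_{i\in H}\|\tilde y_i-C_ix_i\|_*\Big).\tag{6}$$

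The delay, the cost per step, and the cost of computing the filter and $\Gamma$ are polynomial in $\ell$. If the plant has precision $h$, then $\Gamma\le\exp(\ell^K)$, where $K$ depends only on $b,d,\nu,h$.

The proof is in Appendix A.

## 3 Secure Estimation with an Honest Majority

The first assumption of this section says that estimation is a local task when no sensor is missing or compromised.

**Assumption 2 (Local detectability).** For every node $j$, the set $B(j,1)$ detects $j$ at range $1$.

This holds if $C_j=I$. It also holds if every pair $(A_{jj},C_j)$ is detectable and the nodes interact through their outputs, that is, $A_{ji}=K_{ji}C_i$ for $i\ne j$. Any fixed larger range reduces to range $1$ on replacing the graph by a power of itself, which changes only $b$.

The next assumption takes the place of the non-derogatory assumption in [1]. It involves an integer $R$.

**Assumption 3 (No confined unstable mode).** No unstable eigenvector of $A$ vanishes outside a ball of radius $R$.

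It is checked by one ordinary detectability test for each ball $B$, applied to the pair $(A_{B,B},A_{B^c,B})$. Under Assumption 1, it follows from $bR^d$-sparse detectability.

### 3.1 Shells and juries

Fix a center $o$ and a range $\ell\le R$. For $r=4,8,\dots$ with $r\le\ell$, define the *shell* $D_r=B_r\setminus B_{r-4}$. The shells are disjoint.

**Lemma 2.** Under Assumptions 2 and 3, every shell $D_r$ detects $o$ at range $\ell$. Moreover, $\langle B_r\rangle_\lambda=\langle D_r\rangle_\lambda$ for every $|\lambda|\ge1$.

*Proof.* If $j$ is at distance $r-2$ or $r-1$ from $o$, then $B(j,1)\subseteq D_r$. The equations used by Assumption 2 at $j$ are among (4), so $x_j\in\langle D_r\rangle_\lambda$.

Let $T(z)$ be the submatrix of $zI-A$ with block rows in $B_{r-2}$ and block columns in $B_{r-3}$. The equations at the nodes of $B_{r-2}$ now give

$$T(z)\,x_{B_{r-3}}\in\langle D_r\rangle_\lambda .$$

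A nonzero vector in the kernel of $T(\lambda)$, extended by zero, would be an unstable eigenvector confined to $B_{r-3}$. Hence $T(\lambda)$ has full column rank, and $T(z)$ has a left inverse without a pole at $\lambda$.

It follows that $x_j\in\langle D_r\rangle_\lambda$ for all $j\in B_{r-1}$. The remaining nodes of $B_r$ lie in $D_r$. ∎

A large shell will almost always contain compromised sensors, so Lemma 2 cannot be applied directly to the reports. Its first use is in the following counting theorem.

**Theorem 1 (Juries).** Let Assumptions 2 and 3 hold. Let $\ell\le R$ be a positive multiple of $8$, and put $V=|B_{\ell+1}|+1$. There is a family of subsets of $B_\ell$, called juries, such that:

1. every $H\subseteq B_\ell$ that meets all juries detects $o$ at range $\ell$;
2. every jury has at least $\ell/8$ nodes;
3. the number of juries with $u$ nodes is at most

$$\ell\exp\!\Big(\frac{24\nu\ln^2V}{\ell}\,u\Big).\tag{7}$$

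The proof is in Appendix B. Under Assumption 1, $\ln^2V/\ell\to0$ as $\ell\to\infty$. The count (7) is then outweighed by the probability (3) for every $\beta>0$. This is why the threshold is $1/2$.

### 3.2 Secure estimation design

The estimator is assembled from four operations, each performed at every node $o$.

**(I) Local vote at range $\ell$.** A *hypothesis* is a status vector $s'$ on $B_\ell$ that satisfies $|s'_i|=|s_i|$ for all $i$ and has positive sum on every jury. For two hypotheses, put

$$H(s',s'')=\{i:\ s'_i=s''_i=1\}.$$

The vector $s'+s''$ has entries in $\{-2,0,2\}$ and positive sum on every jury. Hence $H(s',s'')$ meets every jury, and so it detects $o$. Let $\zeta(s',s'')$ be the output of its filter from Lemma 1, driven by the reports. Return, coordinate by coordinate,

$$\min_{s'}\max_{s''}\ \zeta(s',s'').\tag{8}$$

If there is no hypothesis, return zero.

**(II) Median of shells at range $L$.** Suppose every node $i$ already has an estimate $\hat x_i$. For each $r=4,8,\dots,4\lfloor L/8\rfloor$, drive the filter of the shell $D_r$, at range $r$, by the signals $C_i\hat x_i$. Return the coordinatewise median of the outputs.

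**(III) Prediction.** Suppose the available estimates have delay $\tau$. Return $\sum_i(A^\tau)_{oi}\hat x_i(k-\tau)$ for $k\ge\tau$, and zero for $k<\tau$. This estimate is causal.

The *estimate at scale $L$* is obtained by applying, in order:

- (I) at a range $\ell_1$ of order $\ln\ln L$;
- (II) at a range $\ell_2$ of order $\ln L$;
- (II) at range $L$;
- (III).

Only (I) involves enumeration, and its range is very small.

**(IV) Choice of scale.** Take the scales $L_t=2^tL_0\le R$, for a constant $L_0$. Let $\hat x_o^{(t)}$ be the estimate at scale $L_t$. Put $\tilde x^{(0)}=\hat x_o^{(0)}$. For $t\ge1$, let $\tilde x^{(t)}$ be the projection of $\tilde x^{(t-1)}$ onto the Euclidean ball with center $\hat x_o^{(t)}$ and radius $\rho_t$. The last iterate is the final estimate.

The parameters $\ell_1,\ell_2,\rho_t$ are specified in Appendix C, where the following theorem is proved.

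**Theorem 2 (Threshold theorem).** Let Assumptions 1–3 hold, let the statuses have exponent $\beta$, and put $c=2^{-19}$. There are constants $L_0$ and $K$, depending only on $b,d,\nu,\beta$, with the following property. If $R\ge L_0$, there are random variables $\ell_j=\ell_j(s)\in[L_0,R]\cup\{\infty\}$, one for each node, such that:

1. $\mathbb P(\ell_j>L)\le e^{-c\beta L}$ for $L_0\le L\le R$.
2. The estimator above has $\mathcal E_j(s)<\infty$ whenever $\ell_j<\infty$. If the plant has precision $h$, then

$$\mathcal E_j(s)\le\exp\big(\ell_j^{K'}\big),\tag{9}$$

where $K'$ depends only on $b,d,\nu,\beta,h$.

3. The estimate at a node uses only reports within distance $R^K$. The design, and each time step, take at most $NR^K$ arithmetic operations.

The bounds in parts 1 and 2 do not involve $N$. Taking $R$ logarithmic in $N$ protects all nodes simultaneously.

**Corollary 1.** Fix $0<\varepsilon<1/2$, let $\beta$ be its exponent, and put $R=\lceil2\ln N/(c\beta)\rceil$. Let Assumptions 1 and 2 hold. Suppose that Assumption 3 holds, as it does if the plant is $bR^d$-sparse detectable. For all sufficiently large $N$, the estimator costs $N\operatorname{polylog}N$ operations per step and is secure:

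1. with probability at least $1-1/N$ under an attack of density $\varepsilon$;
2. for all but a fraction $2/N$ of the sets of $p$ compromised sensors, for every $p\le\varepsilon N$.

*Proof.* Theorem 2 gives $\mathbb P(\ell_j=\infty)\le N^{-2}$. Summing over $j$ proves the first claim.

Security for a compromised set implies security for its subsets. The fraction $f(p)$ of insecure sets of size $p$ is therefore nondecreasing in $p$. A binomial variable with parameters $N,\varepsilon$ is at least $\lfloor\varepsilon N\rfloor$ with probability at least $1/2$. Hence $f(p)/2\le1/N$. ∎

### 3.3 Fundamental limits

In this subsection every node reports, and the initial state and all noise variables are independent standard Gaussians. We use the following version of the usual indistinguishability argument [1, 4].

**Lemma 3.** Let $\xi$ be an unstable eigenvector. If $\mathcal I\cup\mathcal I'$ contains every node with $C_j\xi_j\ne0$, then no estimator is secure for both compromised sets $\mathcal I$ and $\mathcal I'$. The two sets may be equal.

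*Proof.* Let $\Pi$ be the orthogonal projection onto the invariant subspace spanned by $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Let $x'$ be the trajectory that starts at $x(0)$ and is driven by $w'=w-2\Pi w$. The noise $w'$ has the same law as $w$. Moreover,

$$\mathbb E\|x(k)-x'(k)\|^2=4\sum_{t<k}\|A^t\Pi\|_F^2\ge4k,$$

and $C_jx_j=C_jx_j'$ outside $\mathcal I\cup\mathcal I'$.

Let node $j$ report $C_jx'_j+v_j$ if $j\in\mathcal I$, and $C_jx_j+v_j$ otherwise. These reports arise from $x$ under an attack on $\mathcal I$. They also arise from $x'$ under an attack on $\mathcal I'$. One estimate cannot have bounded mean square error for both. ∎

**Theorem 3.**

1. If $A$ has an unstable eigenvalue and $\varepsilon\ge1/2$, every estimator is insecure with probability at least $1/2$.
2. For every $0<\varepsilon<1/2$, there are plants on paths that satisfy Assumptions 1–3 with $R$ of order $\ln N$, for which every estimator is insecure with probability tending to one.
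3. For every $0<\varepsilon<1/2$, there are arbitrarily large plants of bounded degree and bounded precision, with $C_j=I$ and sparse detectability index linear in $N$, for which every estimator is insecure with probability tending to one.

*Proof.* (1) Take independent uniform variables $\omega_j\in[0,1]$. The sets $\{j:\omega_j\le\varepsilon\}$ and $\{j:\omega_j\ge1-\varepsilon\}$ both have the law of the compromised set, and together they cover all nodes. By Lemma 3, the estimator is insecure for at least one of them.

(2) Divide the path into uncoupled blocks of $m=\lfloor\ln N/(2\ln(1/\varepsilon))\rfloor$ scalar nodes, with $C_j=1$. On each block let $A=I-\mathcal L/4$, where $\mathcal L$ is the path Laplacian. Put $A=0$ on the leftover nodes.

An unstable eigenvector is constant on each block and zero on the leftover nodes. Thus Assumption 3 holds whenever $2R+1<m$. Each of the $\lfloor N/m\rfloor$ blocks is entirely compromised with probability at least $N^{-1/2}$, independently of the others. With probability tending to one this happens for some block, and Lemma 3 applies.

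(3) Fix an integer $q>6/\varepsilon$. By Gallager's theorem [18], there is $\delta>0$ such that, for infinitely many $N$, some $0$–$1$ matrix $W$ of size $(3N/q)\times N$ has the following properties. Each column has three ones, each row has $q$ ones, and any fewer than $\delta N$ columns are independent modulo $2$. Such columns are also independent over $\mathbb R$.

Put $A=I-W^{\mathsf T}W/(3q)$ and $C_j=1$. Since $\|W\|^2\le3q$, the eigenvalues of $A$ lie in $[0,1]$. The unstable eigenvectors are the nonzero vectors of $\ker W$, and each has at least $\delta N$ nonzero entries.

With probability tending to one, more than $3N/q$ sensors are compromised. The compromised set then supports a nonzero vector of $\ker W$, and Lemma 3 applies. ∎

## 4 Illustrative Example

Let the graph be the nearest-neighbor torus $\mathbb Z_n^d$, so that $N=n^d$. Lower bounds in this section use the noise of Section 3.3. Consider the scalar plant

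$$x_j(k+1)=2x_j(k)+\sum_{i\text{ adjacent to }j}x_i(k)+w_j(k),\qquad C_j=1.\tag{10}$$

Take $d=2$ and even $n\ge4$. The vector equal to $(-1)^i$ at the nodes $(i,i)$, and zero elsewhere, is an eigenvector with eigenvalue $2$. Its translates show that this eigenvalue has geometric multiplicity at least $\sqrt N$. By Lemma 3, no estimator tolerates all sets of $\sqrt N/2$ sensors.

Nevertheless, Assumption 3 holds, as shown below. For large $N$, Corollary 1 therefore gives one estimator that tolerates almost all sets of $\lfloor0.49N\rfloor$ sensors. The error bound also improves on such grids, even if the coefficients vary from node to node.

**Corollary 2.** Consider a plant on $\mathbb Z_n^d$ with precision $h$, states of dimension $\nu$, and $C_j=I$. Suppose every block $A_{j,j+e_1}$ is invertible, where $e_1$ is the first lattice direction. Then Assumption 3 holds whenever $2R+3\le n$. For such $R$, Theorem 2 holds, with $L_0$ allowed to depend on $h$, and with (9) replaced by

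$$\mathcal E_j(s)\le e^{K_1\ell_j},\qquad K_1=K_1(d,\nu,h).$$

Consequently there is $\varepsilon_0(d,\nu,h)>0$ such that, for each fixed density $0<\varepsilon\le\varepsilon_0$, the average $\mathbb E[\mathcal E_j(s)\mathbf 1_{\{\ell_j<\infty\}}]$ is bounded independently of $N$ and $R$.

*Proof.* For a node $u$ and $j=u-e_1$, equation (1) gives

$$x_u=A_{ju}^{-1}\Big(\sigma x_j-\sum_{i\in B(j,1)\setminus\{u\}}A_{ji}x_i-w_j\Big).\tag{11}$$

In coordinates centered on a ball, every node on the right has smaller first coordinate than $u$. An eigenvector confined to the ball would therefore vanish at a leftmost node of its support. This contradiction proves Assumption 3.

Start from $u=o$ and substitute (11) repeatedly for the nodes in $B_{r-4}$. After at most $r$ rounds, only noise and states in $D_r$ remain. Each round adds one step of delay and multiplies the sum of the coefficient norms by at most a constant. This gives a shell filter with delay at most $r$ and gain $e^{O(r)}$.

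Use these filters in (II). For $L\ge L_0$ and large $L_0$, operation (I) has delay at most $L$ and gain at most $e^L$. The total delay before prediction is then at most $3L$. The constant $\Gamma_t$ in Appendix C can thus be taken as $e^{O(L_t)}$, with an implied constant independent of $\beta$. Inequality (15) gives the error bound.

For small $\varepsilon$ we have $c\beta\ge4K_1$. The finite values of $\ell_j$ are the scales $L_t$, so the stated average is at most

$$e^{K_1L_0}+\sum_{t\ge1}e^{K_1L_t-c\beta L_t/2}<\infty.\qquad∎$$

Corollary 2 gives a power-law tail for $\mathcal E_j$, and this form cannot be improved in general. In (10), suppose all sensors in $B(o,L)$ are compromised and report zero. The reports up to time $k$ are then independent of $w_o(k-L-1)$. Every estimator therefore has

$$\mathcal E_o\ge\big((A^L)_{oo}\big)^2\ge4^L .$$

On a ring with more than $2L$ nodes, this event has probability $\varepsilon^{2L+1}$.

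Finally, for homogeneous plants the threshold takes only two values.

**Corollary 3.** Suppose that $A_{ji}$ depends only on $i-j$, that $C_j$ is constant, and that these blocks do not depend on $n$. Suppose Assumption 2 holds for large $n$. Fix $0<\varepsilon<1/2$. Secure estimation is possible with probability tending to one if and only if the corresponding plant on $\mathbb Z^d$ has no finitely supported unstable eigenvector. If it has one, every estimator is insecure with probability tending to one.

*Proof.* For large $n$, an eigenvector confined to a ball of radius $O(\ln N)$ lifts to a finitely supported eigenvector on $\mathbb Z^d$. If there is none, Corollary 1 applies.

Otherwise the torus contains order $N$ translates of such an eigenvector with disjoint supports. Each support is entirely compromised with a fixed positive probability, independently of the others. Apply Lemma 3. ∎

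## 5 Conclusion

On locally detectable networks of polynomial growth without confined unstable modes, an honest majority suffices for secure estimation against randomly located attacks. No restriction on eigenvalue multiplicities is needed. The estimator is local and has nearly linear cost. For plants of bounded precision, its error at a node has a size-independent tail bound.

The guarantees do not cover every attack location, and Section 4 shows that they cannot. Obtaining practical constants, and weakening local detectability, remain open.

## Appendix A: Proof of Lemma 1

Put $n_0=\nu|B_{\ell+1}|$, which is polynomial in $\ell$. Let $e$ be the coordinate row of an entry of $x_o$. Let $\pi$ be the monic generator of its annihilator in $M/\langle H\rangle$. By Definition 3, $\pi$ exists and has all its roots in the open unit disc. By (5), $\deg\pi\le n_0$. There is a polynomial row $f$ with

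$$f(z)P_H(z)=\pi(z)e.\tag{12}$$

**Degrees.** Call the rows of the minor $\Delta_H$ pivot rows. By Cramer's rule, $\Delta_H$ times any other row is a polynomial combination of pivot rows. We may therefore reduce the nonpivot entries of $f$ modulo $\Delta_H$. Solving (12) for the pivot entries by Cramer's rule then gives $\deg f\le2n_0$.

For a given degree of $\pi$, equation (12) is a real linear system of polynomial size in the coefficients of $f$ and $\pi$. Trying the degrees $0,\dots,n_0$ produces $\pi$ and a real $f$. Together with the Schur–Cohn stability test, this also decides in polynomially many operations whether a set detects $o$.

**The filter.** Since $(\sigma I-A)x=w$, equation (12) yields an identity

$$\pi(\sigma)\,ex=\sum_{j\in B_\ell}f^w_j(\sigma)w_j+\sum_{i\in H}f^y_i(\sigma)C_ix_i .$$

Define $\zeta$ by $\pi(\sigma)\zeta=\sum_{i\in H}f_i^y(\sigma)\tilde y_i$, with zero initial values. Its delay is at most $2n_0$. The error $\zeta-ex$ obeys a stable recursion, forced by the $w_j$ and by $\tilde y_i-C_ix_i$.

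Put $\kappa=\max\{1,\max_j\sum_i\|A_{ji}\|\}$. The initial errors are bounded by

$$\big(\mathbb E\|x_j(k)\|^4\big)^{1/4}\le2\sqrt\nu\,(k+1)\kappa^k .\tag{13}$$

If $\deg\pi>0$, let $F$ be its companion matrix, and solve $X-F^{\mathsf T}XF=I$. Then $\|F^k\|^2\le\|X\|(1-1/\|X\|)^k$, and hence

$$\sum_{k\ge0}\|F^k\|\le2\|X\|^{3/2}.$$

Minkowski's inequality now gives (6), with $\Gamma$ explicit in $f$, $X$ and (13). If $\pi=1$, there is no recursion and (6) is immediate.

**Bounded precision.** For precision $h$ we have $\kappa\le b\nu h$. By Cramer's rule and Hadamard's inequality, the system (12) has a rational solution of bit length polynomial in $\ell$. The same then holds for the Lyapunov equation. Thus $\ln\Gamma$ is polynomial in $\ell$. ∎

## Appendix B: Proof of Theorem 1

Call $U\subseteq B_\ell$ a *cut* if $B_\ell\setminus U$ does not detect $o$, and $U$ is minimal under inclusion with this property.

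**Step 1: the jury of a cut.** For multiples $r$ of $4$, put $u_r=|U\cap B_r|$ and $g_r=|U\cap D_r|=u_r-u_{r-4}$. Every shell detects $o$ by Lemma 2, so a cut meets every shell. Thus $g_r\ge1$ and $u_r\ge r/4$.

Let $\gamma=8\ln V/\ell$. Some $r\in\{\ell/2+4,\ell/2+8,\dots,\ell\}$ satisfies

$$g_r\le\gamma u_r .\tag{14}$$

Otherwise $u_{r-4}<e^{-\gamma}u_r$ for all these $\ell/8$ values of $r$. This would give $1\le u_{\ell/2}<u_\ell/V<1$.

Take the least such $r$, and call $U\cap B_r$ the jury of $U$. It has at least $\ell/8$ nodes, which proves part 2. If $H$ does not detect $o$, its complement contains a cut, so $H$ misses a jury. This proves part 1.

**Step 2: a jury is determined by a submodule.** For the cut $U$, choose $|\lambda|\ge1$ with $x_o\notin\langle B_\ell\setminus U\rangle_\lambda$. By minimality, adding any $i\in U$ to $B_\ell\setminus U$ produces a detecting set. Therefore

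$$C_ix_i\notin\langle B_\ell\setminus U\rangle_\lambda\qquad\text{for every }i\in U .$$

Put $W=\langle B_r\setminus U\rangle_\lambda$. Since $W\subseteq\langle B_\ell\setminus U\rangle_\lambda$,

$$U\cap B_r=\{i\in B_r:\ C_ix_i\notin W\}.$$

**Step 3: the submodule has a short description.** Write $g=g_r$ and $W_0=\langle D_r\setminus U\rangle_\lambda$. Lemma 2 gives

$$W_0\subseteq W\subseteq\langle D_r\rangle_\lambda .$$

The quotient $\langle D_r\rangle_\lambda/W_0$ is generated by the outputs of the $g$ nodes in $U\cap D_r$. It thus has a generating set of at most $\nu g$ elements. Over a principal ideal domain, so does its submodule $W/W_0$.

The ring is also local. By Nakayama's lemma, every generating set of $W/W_0$ therefore contains a generating subset of at most $\nu g$ elements. Apply this to the outputs of the nodes in $B_r\setminus U$. We obtain a set $Z\subseteq B_r\setminus U$ with $|Z|\le\nu g$ such that

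$$W=\langle H\rangle_\lambda,\qquad H=(D_r\setminus U)\cup Z .$$

The jury is thus determined by $r$, $U\cap D_r$, $Z$ and $\lambda$.

**Step 4: counting.** For given $r$ and $g$, there are at most $V^g$ choices of $U\cap D_r$ and at most $V^{\nu g}$ choices of $Z$. These determine $H$.

Now fix $H$. If $\Delta_H(\lambda)\ne0$, then by (5) an element of $M/\langle H\rangle$ vanishes under localization exactly when it is a torsion element. All such $\lambda$ therefore give the same set $\{i\in B_r:C_ix_i\notin\langle H\rangle_\lambda\}$. Including the roots of $\Delta_H$, at most $\nu(V-1)+1\le V^\nu$ sets occur.

Since $g\ge1$, at most $V^{g+\nu g+\nu}\le V^{3\nu g}$ juries arise from given $r$ and $g$. By (14), the number of juries of size $u$ is at most

$$\frac\ell8\sum_{1\le g\le\gamma u}V^{3\nu g}\le\ell\,V^{3\nu\gamma u}.$$

This is (7). ∎

## Appendix C: Proof of Theorem 2

Call a family of delayed estimates *$(\ell,\alpha)$-reliable* if there are a constant $\Gamma$, called its gain, and for each node $j$ an event "$j$ is good", such that:

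- the event depends only on the statuses in $B(j,\ell)$;
- it fails with probability at most $e^{-\alpha\ell}$;
- for every status vector in the event and every attack, $\|\hat x_j-x_j\|_*\le\Gamma$.

**Step 1: the local vote.** We show that (I) is $(\ell,\beta/16)$-reliable for all multiples $\ell$ of $8$ with $\ell_*\le\ell\le R$. Here $\ell_*$ depends only on $b,d,\nu,\beta$.

Call $o$ good if the true status vector $s$, restricted to $B_\ell$, is a hypothesis. By Assumption 1, $24\nu\ln^2V/\ell\le\beta/4$ for large $\ell$. Theorem 1 and (3) then bound the failure probability by

$$\ell\sum_{u\ge\ell/8}e^{-3\beta u/4}\le e^{-\beta\ell/16}$$

for large $\ell$. If $o$ is good, then in each coordinate

$$\min_{s'}\zeta(s',s)\ \le\ \min_{s'}\max_{s''}\zeta(s',s'')\ \le\ \max_{s''}\zeta(s,s'').$$

The filters in the two outer expressions use only honest reports. The error in (8) is at most the sum of their absolute errors. There are at most $2^{|B_\ell|}$ of them, and each is bounded by Lemma 1.

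**Step 2: the median of shells.** Suppose the input of (II) is $(\ell,\alpha)$-reliable, and

$$\ell\ge8,\qquad 2\ell\le L\le R,\qquad bL^d\le e^{\alpha\ell/2}.$$

We show that the output is $(L,\alpha/64)$-reliable.

There are $q=\lfloor L/8\rfloor\ge L/16$ shells. Call $o$ good if more than half of them consist entirely of nodes that are good for the input. This event depends only on statuses within distance $L/2+\ell\le L$.

When it holds, each coordinate of the median lies between outputs of such shells. By Lemmas 1 and 2, the new gain is at most $\nu q\,\Gamma_{\rm sh}(1+\Gamma)$. Here $\Gamma$ is the old gain, and $\Gamma_{\rm sh}$ bounds the constants of the shell filters.

If $o$ is not good, at least $q/2$ shells contain a bad node. List them by increasing radius, and keep every $\ell$-th one, starting with the first. This gives $m=\lceil q/(2\ell)\rceil$ bad nodes at mutual distances at least $4\ell-3>2\ell$.

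For any fixed nodes so separated, the failure events depend on disjoint sets of statuses and are independent. A union bound over the choice of nodes gives

$$\mathbb P(o\text{ is not good})\le\big(bL^de^{-\alpha\ell}\big)^m\le e^{-\alpha\ell m/2}\le e^{-\alpha q/4}\le e^{-\alpha L/64}.$$

**Step 3: the estimate at scale $L$.** Put $\alpha_1=2^{-4}\beta$, $\alpha_2=2^{-10}\beta$ and $\alpha_3=2^{-16}\beta$. Let

$$\ell_2=\big\lceil2\ln(bL^d)/\alpha_2\big\rceil .$$

Let $\ell_1$ be the least multiple of $8$ that is at least $\ell_*$ and at least $2\ln(b\ell_2^d)/\alpha_1$. Choose the integer $L_0$ so large that, for all $L\ge L_0$,

$$2\ell_1\le\ell_2,\qquad2\ell_2\le L,\qquad4^{b\ell_1^d}\le L .$$

Step 1 and two applications of Step 2 give an $(L,\alpha_3)$-reliable family. Its delay $\tau$ is polynomial in $L$.

Call the scale $L$ *good at $o$* if all nodes of $B(o,\tau)$ are good for this family. After enlarging $L_0$, this fails with probability at most

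$$b\tau^de^{-\alpha_3L}\le e^{-4c\beta L}.$$

When the scale is good, the prediction (III) has error at most $\kappa^\tau\big(\Gamma+2\sqrt\nu(\tau+1)\big)$ in the norm $\|\cdot\|_*$, where $\Gamma$ is the gain of the family. The times $k<\tau$ are covered by (13).

Let $\Gamma_t\ge1$ be such an error bound for $L=L_t$, and set $\rho_t=2^t\Gamma_t^2$. For precision $h$, Lemma 1 and the estimates above show that $\ln\Gamma_t$ is bounded by a polynomial in $L_t$.

**Step 4: the choice of scale.** Let $t^*$ be the least index such that the scale $L_{t^*}$ and all larger scales in use are good at $o$. Put $\ell_o=L_{t^*}$, or $\ell_o=\infty$ if the largest scale is not good.

Given $L_0\le L\le R$, let $L_t$ be the largest scale not exceeding $L$. Then $L_t>L/2$. For large $L_0$,

$$\mathbb P(\ell_o>L)\le\sum_{t'\ge t}e^{-4c\beta L_{t'}}\le2e^{-2c\beta L}\le e^{-c\beta L}.$$

This proves part 1.

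Now fix a status vector with $\ell_o<\infty$, an attack, and a time. Put $e_t=\|\hat x_o^{(t)}-x_o\|$. By construction,

$$\|\tilde x^{(t^*)}-x_o\|\le\rho_{t^*}+e_{t^*}.$$

Projection onto a ball is nonexpansive, and $x_o$ is at distance $(e_t-\rho_t)_+$ from the $t$-th ball. Hence, for $t>t^*$,

$$\|\tilde x^{(t)}-x_o\|\le\|\tilde x^{(t-1)}-x_o\|+(e_t-\rho_t)_+ .$$

Since $(e_t-\rho_t)_+\le e_t^2/\rho_t$, the last term has root mean square at most $\Gamma_t^2/\rho_t=2^{-t}$. Summing over $t$ gives

$$\sqrt{\mathcal E_o(s)}\le2^{t^*}\Gamma_{t^*}^2+\Gamma_{t^*}+1 .\tag{15}$$

This proves part 2.

**Step 5: locality and cost.** At scale $L$, the estimate at a node uses reports within distance $L+\tau$.

The cuts and juries for (I) are found by testing the at most $2^{b\ell_1^d}$ subsets of $B_{\ell_1}$, as in Appendix A. There are at most $4^{b\ell_1^d}\le L$ pairs of hypotheses. Each application of (II) uses at most $L$ filters per node, and (III) involves at most $b\tau^d$ nodes.

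By Lemma 1, all of these are designed and updated at a cost per node that is polynomial in $L$. There are at most $1+\log_2R$ scales. This proves part 3. ∎
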